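# Bounds on Causal Effects with an Unobserved Ordinal Outcome and Confounded Monotone Proxies: Thresholds for Closed Forms and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the tightest bounds of Kuroki and Cai for an unobserved outcome extend beyond dichotomous variables. The exposure is randomized over $L$ ordered levels, the outcome has $k$ ordered categories, and two $n$-level proxies are observed. Responses are monotone for every subject, and the outcome and the proxies may be arbitrarily confounded. Let $k$ and $L$ be fixed. First, we show that all tightest bounds have formulas of size polynomial in $n$, built from sums, maxima and minima, if and only if $k=2$ or $L\le 3$. Next, we show that they can be estimated uniformly over the model from polynomially many subjects if and only if $k=2$ or $L\le\max\{k,4\}$. In every other case, a fixed accuracy requires exponentially many subjects. For $k=3$, $L=5$ and $n=3m+9$, changing one record out of $9\cdot 2^m-7$ in one exposure group can move a tightest upper bound from more than $1/9$ to zero.

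## 1 INTRODUCTION

Outcomes such as pain relief or political involvement are recorded only through proxies. When the proxies are conditionally independent and satisfy rank and labeling conditions, the distribution of the unobserved variable can be recovered by a matrix decomposition (Hu, 2008; Kuroki and Cai, 2012). Guo et al. (2026) recently developed semiparametric estimation of causal effects on this basis.

In practice, unmeasured traits of a subject may affect the outcome and all of its proxies. For this situation, Kuroki and Cai (2012) used the linear programming (LP) method of Balke (1995) to obtain the tightest bounds under monotonicity, with all variables dichotomous. They remarked that the result carries over directly to more categories. Finkelstein et al. (2021) and Sachs et al. (2023) have since given LP methods for wide classes of discrete models. For mismeasured binary treatments, Ura (2018) and Tommasi and Zhang (2024) derived bounds from total variation distances.

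However, the existence of an LP does not tell us whether its value can be written down or learned from data. On the first question, Boushehrian et al. (2026) proved that sharp instrumental variable bounds need exponentially many linear terms. Such a count does not exclude a short nested formula: the total variation distance is a maximum of exponentially many linear terms, but it is also a short sum of maxima. On the second question, Voronin (2025) showed that an LP value has no uniformly consistent estimator in general when the constraint matrix is estimated. In the model of Kuroki and Cai the matrix is known. The bounds are therefore Lipschitz in the observed probabilities (Hoffman, 1952), and the issue is the size of the Lipschitz constant.

The purpose of this paper is to answer both questions in this monotone model for every number $k$ of outcome categories and every number $L$ of exposure levels. Table 1 gives the answer for two $n$-level proxies. Each lower bound in it holds for at least one of the tightest bounds. The main result is the last row, which comes from explicit populations in which one rare response forces a doubling cascade of other responses.

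**Table 1. Classification for fixed $k$ and $L$**

| Case | Formula size | Worst-case sample size |
|---|---|---|
| $k=2$ or $L\le3$ | $O(n^2)$ | polynomial in $n$ |
| $k\ge3$ and $4\le L\le\max\{k,4\}$ | $n^{\Omega(\log n)}$ | polynomial in $n$ |
| $k\ge3$ and $L>\max\{k,4\}$ | $n^{\Omega(\log n)}$ | $2^{\Omega(n)}$ |

## 2 PRELIMINARIES

### 2.1 FORMULATION

Let $X\in\{0,\ldots,d\}$ be the exposure, where $L=d+1\ge2$, and let $Y\in\{0,\ldots,k-1\}$ be the unobserved outcome, where $k\ge2$. The vector $V$ of proxies takes values in a partially ordered set with $N$ points. The main case is that of *two $n$-level proxies*: $V=(S,T)\in\{1,\ldots,n\}^2$, ordered coordinatewise.

**DEFINITION 1**
A *population* is a joint distribution of potential outcomes $(Y_0,\ldots,Y_d)$ and potential proxies $(V_0,\ldots,V_{k-1})$ such that

$$Y_0\le\cdots\le Y_d\quad\text{and}\quad V_0\le\cdots\le V_{k-1}.$$

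The exposure $X$ is independent of these variables, $Y=Y_X$ and $V=V_Y$. The *table* of the population is $p=(p_0,\ldots,p_d)$, where $p_x(v)=P(V=v|X=x)$. A table is *compatible* if it is the table of some population. □

The dependence between potential outcomes and potential proxies is unrestricted. For $k=L=n=2$, this is the monotone model in Section 4.2 of Kuroki and Cai (2012).

**DEFINITION 2**
The *tightest bounds* $\underline f_{x,y}(p)$ and $\overline f_{x,y}(p)$ are the minimum and the maximum of the causal effect $f(y|\text{set}(X=x))=P(Y_x=y)$ over all populations with table $p$. □

### 2.2 RESPONSE PROFILES

The *profile* of a subject is $(W_0,\ldots,W_d)$, where $W_x=V_{Y_x}$. Its *jump set* is $J=\{t: W_{t-1}\ne W_t\}$. We call a sequence *admissible* if it is nondecreasing and has at most $k-1$ jumps. Let $\Pi(p)$ be the set of distributions on admissible sequences under which $W_x$ has distribution $p_x$ for every $x$.

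An event $E$ is *increasing* if it depends only on $J$ and remains true when $J$ is enlarged. For such an event, write

$$\mu_p(E)=\min_{\pi\in\Pi(p)}\pi(E).$$

**LEMMA 1**
A table $p$ is compatible if and only if $\Pi(p)$ is nonempty. In that case, letting $J^-$ and $J^+$ be the numbers of jumps $t\le x$ and $t>x$,

$$\underline f_{x,y}(p)=\mu_p(J^-\ge y\text{ and }J^+\ge k-1-y),\tag{1}$$

$$\overline f_{x,y}(p)=1-\mu_p(J^->y\text{ or }J^+>k-1-y).\tag{2}$$

□

**PROOF OF LEMMA 1**
A jump at $t$ requires $Y_{t-1}<Y_t$. Hence every profile is admissible, and $J^-\le Y_x\le k-1-J^+$.

Conversely, take an admissible sequence and an integer $j\in[J^-,k-1-J^+]$. Put $Y_t=j-J^-+|J\cap[1,t]|$ and $V_{Y_t}=W_t$, and extend $V$ as a constant below $Y_0$ and above $Y_d$. This defines a monotone subject with the given profile and $Y_x=j$.

Thus $Y_x$ can be chosen freely in this interval. The value $y$ is excluded exactly on the event in (2). Since $J^-+J^+\le k-1$, it is forced exactly on the event in (1). Q.E.D.

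**LEMMA 2**
For every compatible $p$ and increasing $E$, some $\pi$ attaining $\mu_p(E)$ satisfies

$$\pi(W_{t-1}=W_t=v)=\min\{p_{t-1}(v),p_t(v)\}\quad\text{for all }v\tag{3}$$

for both $t=1$ and $t=d$, and for all $t$ if $k=2$. □

**PROOF OF LEMMA 2**
Among the minimizers, take one with the smallest expected number of jumps. Suppose that (3) fails at $v$ for one of the stated $t$. Then two sequences of positive mass move at step $t$ from $v^-$ to $v$ and from $v$ to $v^+$, respectively, where $v^-<v<v^+$.

For a small equal mass of each, exchange their coordinates from $t$ onward. This preserves monotonicity and the table. In the stated cases the two jump sets are unchanged, except that one of them loses $t$. This contradicts the choice of $\pi$. Q.E.D.

## 3 CLOSED FORMS OF THE BOUNDS

We begin with the cases in which short formulas exist. Let

$$\delta_t=\sum_v\max\{0,\,p_t(v)-p_{t-1}(v)\}$$

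be the total variation distance between adjacent exposure groups. Part (i) below is the counterpart, in this model, of the bounds of Ura (2018) and Tommasi and Zhang (2024).

**THEOREM 1**
Let $p$ be a compatible table on any finite partially ordered set.

(i) If $k=2$, the tightest bounds are

$$\sum_{t\le x}\delta_t\le f(1|\text{set}(X=x))\le 1-\sum_{t>x}\delta_t.$$

(ii) If $k\ge3$ and $L\le3$, the tightest bounds are given by (1) and (2), where each event is impossible, certain, or one of the following:

$$\mu_p(t\in J)=\delta_t,$$

$$\mu_p(1\in J\text{ or }2\in J)=1-\sum_v\min\{p_0(v),p_1(v),p_2(v)\},$$

$$\mu_p(1\in J\text{ and }2\in J)=\sum_v\max\{0,\,p_1(v)-p_0(v)-p_2(v)\}.$$

□

**PROOF OF THEOREM 1**
In both cases Lemma 2 covers every step, so some minimizer has $\pi(t\in J)=\delta_t$ for all $t$. When $k=2$ these events are disjoint, and (i) follows from Lemma 1.

The list in (ii) contains every nontrivial increasing event on at most two steps. It remains to treat the last two, with $d=2$. Within $\{W_1=v\}$, the events $1\notin J$ and $2\notin J$ have masses $\alpha=\min\{p_0(v),p_1(v)\}$ and $\beta=\min\{p_1(v),p_2(v)\}$. Every nondecreasing sequence is admissible, so $W_0$ and $W_2$ may be coupled arbitrarily given $W_1=v$. The largest possible mass with no jump is therefore $\min\{\alpha,\beta\}$, and the smallest possible mass with two jumps is $\max\{0,p_1(v)-\alpha-\beta\}$. These equal the stated summands. Q.E.D.

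For $k=L=n=2$, Theorem 1 reduces to equations (15) and (16) of Kuroki and Cai (2012). We now show that no other case has short formulas.

**DEFINITION 3**
A *formula* is an expression built from affine functions of the table by addition, multiplication by real constants, and binary maxima and minima, nested in any way. Its *size* is the number of affine functions in it, counted with repetition. □

**THEOREM 2**
Let $k\ge3$ and $L\ge4$, with two $n$-level proxies. There is a pair $(x,y)$ such that every formula equal to $\overline f_{x,y}$ on all compatible tables has size $n^{\Omega(\log n)}$. □

We use the following result of Gajjar and Radhakrishnan (2019; Theorem 1, in the grid form noted in their Section 1.1). Direct the edges of a $q\times q$ square grid rightward and downward. The edges can be given weights, affine in a real parameter $\lambda$, such that the length of the shortest path from the top left corner to the bottom right corner has $q^{\Omega(\log q)}$ affine pieces as a function of $\lambda$.

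Counting pieces to obtain complexity lower bounds follows Mulmuley and Shah (2001). The first step below adapts the balancing argument of Brent (1974).

**PROOF OF THEOREM 2**
*Step 1: short formulas have few pieces.* Let $g(s)$ be the largest number of affine pieces, on a compact interval, of a formula $F(\lambda)$ of size at most $s$. We claim that $g(s)=O(s^7)$.

A formula of size $s\ge2$ has a subformula $F_0$ whose size lies in $(s/3,2s/3]$. Replace it by a variable $z$, so that $F(\lambda)=H(\lambda,F_0(\lambda))$. In $H$, replace every maximum or minimum on the branch leading to $z$ by its argument containing $z$. The result has the form $\kappa z+C(\lambda)$, with $\kappa$ constant.

By induction along this branch, $H(\lambda,z)$ equals $\kappa z+C(\lambda)$ truncated to an interval that depends only on $\lambda$. Hence, if $|F_0|\le B$ throughout,

$$F(\lambda)=\text{median}\{H(\lambda,-B),\ \kappa F_0(\lambda)+C(\lambda),\ H(\lambda,B)\}.$$

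The four formulas $H(\cdot,\pm B)$, $F_0$ and $C$ have size at most $2s/3+1$, and the median of three affine functions has at most four pieces. Thus $g(s)\le16\,g(2s/3+1)$. The claim follows because $(3/2)^7>16$.

*Step 2: a matching problem with many pieces.* Let $G=\{1,\ldots,q\}^2$ be the set of cells of the weighted grid. For weights $\omega$ on $G$, put $\Phi(\omega)=\max_U\omega(U)$, where $U$ ranges over the upward closed subsets. These subsets correspond to the directed corner-to-corner paths, with $U$ the set of cells above the path.

Give each cell the weight of its top and right edges minus that of its left and bottom edges, and call the result $\omega_\lambda$. The path of $U$ is shorter than the path of the empty set by exactly $\omega_\lambda(U)$. Hence $\Phi=\Phi(\omega_\lambda)$ has $q^{\Omega(\log q)}$ pieces on some compact interval.

Add to $G$ a least point of weight $-\omega_\lambda(G)$, obtaining $G'$. This does not change $\Phi$. Let $\nu$ be uniform on $G'$. After scaling the weights by a small positive constant, $\rho=\nu+\omega_\lambda$ is a probability distribution throughout the interval. By the max-flow min-cut theorem, the largest mass that can be matched from $\rho$ to $\nu$ along pairs $v\le v'$ is $1-\Phi$.

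*Step 3: embedding for $L=4$.* Add points with $\bot<G'<r<h<\top$, which is possible when $n=q+5$. Write $[v]$ for the unit mass at $v$, and consider the four measures

$$2[\bot],\qquad [\bot]+\rho,\qquad \nu+[h],\qquad \nu+[\top].\tag{4}$$

All masses below are taken before normalization.

If $k\ge4$, let $p$ be (4) divided by 2. Of the sequences with $W_1\in G'$, a mass of at least $\Phi$ has $W_2=h$, and hence has three jumps. A maximum matching attains this value. Indeed, use $(\bot,v,v',v')$ for the matched mass, $(\bot,v,h,\top)$ and $(\bot,\bot,v',v')$ for the unmatched parts of $\rho$ and $\nu$, and $(\bot,\bot,h,\top)$ with mass $1-\Phi$. Thus $p$ is compatible, and (2) gives $\overline f_{3,2}(p)=1-\Phi/2$.

If $k=3$, add $[r]$ to each measure in (4) and divide by 3. Three jumps are now forbidden, so a mass of at least $\Phi$ has $W_1\in G'$ and $W_2=r$. A constant sequence can only be located at $r$, so constant sequences have mass at most $1-\Phi$. To attain this value, replace $(\bot,v,h,\top)$ above by $(\bot,v,r,r)$, and add $(r,r,h,\top)$ with mass $\Phi$ and $(r,r,r,r)$ with mass $1-\Phi$. Thus $p$ is compatible, and $\overline f_{3,0}(p)=(1-\Phi)/3$.

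In both cases $p$ is affine in $\lambda$, so Steps 1 and 2 give the result for $L=4$.

For larger $L$, repeat the last distribution of the table. Two ordered random points with the same distribution are equal almost surely, so this changes neither the jump sets nor the bounds. Q.E.D.

## 4 ESTIMATION OF THE BOUNDS

Suppose that $M$ independent subjects are observed at each exposure level. For two tables, write $\|p-p'\|=\sum_x\|p_x-p'_x\|_1$.

### 4.1 POLYNOMIAL SAMPLE SIZE

**LEMMA 3**
Let $z$ and $z^*$ be probability distributions on the edges of a bipartite graph with $b$ vertices on each side. Let $\Delta$ be the $\ell_1$ distance between their left margins plus that between their right margins. Then some distribution $z'$ on the edges has the margins of $z^*$ and satisfies $\|z-z'\|_1\le b\Delta$. □

**PROOF OF LEMMA 3**
Regard $z^*-z$ as a flow, orienting each edge according to its sign. Decompose it into directed cycles and simple paths from vertices with a surplus to vertices with a deficit. The paths have total weight $\Delta/2$, and each has fewer than $2b$ edges. Add only the paths to $z$. The result has the required margins, and it is nonnegative because each entry lies between those of $z$ and $z^*$. Q.E.D.

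**THEOREM 3**
Suppose that $k=2$ or $L\le\max\{k,4\}$. On any partially ordered set with $N$ points, every tightest bound $\theta$ satisfies

$$|\theta(p)-\theta(p')|\le2N\|p-p'\|\tag{5}$$

for all compatible $p$ and $p'$. Moreover, some estimator of $\theta$ has mean absolute error at most $4LN^{3/2}/\sqrt M$ at every compatible table. □

**PROOF OF THEOREM 3**
For $k=2$, (5) follows from Theorem 1. Otherwise, by Lemma 1 and symmetry, it suffices to show that $\mu_{p'}(E)\le\mu_p(E)+2N\|p-p'\|$ for increasing $E$.

*Case $L\le k$.* Let $\pi$ attain $\mu_p(E)$, and let $\gamma_t$ be its distribution of $(W_{t-1},W_t)$. Apply Lemma 3 to the graph of pairs $v\le v'$. We obtain distributions $\gamma'_t$ on such pairs, with margins $p'_{t-1}$ and $p'_t$, such that $\sum_t\|\gamma_t-\gamma'_t\|_1\le2N\|p-p'\|$. On the support of $\pi$, put

$$\pi^0(w)=\pi(w)\min\left\{1,\ \min_t\frac{\gamma'_t(w_{t-1},w_t)}{\gamma_t(w_{t-1},w_t)}\right\}.$$

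The mass $\eta$ removed from $\pi$ is at most $\frac12\sum_t\|\gamma_t-\gamma_t'\|_1\le N\|p-p'\|$.

Subtract the pair margins of $\pi^0$ from the $\gamma'_t$. The remainders are nonnegative, and consecutive remainders agree on their common coordinate. They can therefore be joined into a Markov chain $\pi^1$ of total mass $\eta$. Every nondecreasing sequence is admissible, so $\pi^0+\pi^1\in\Pi(p')$. This distribution gives $E$ a mass of at most $\pi(E)+\eta$.

*Case $k=3$, $L=4$.* Let $\pi$ be given by Lemma 2, and let $e$ and $e'$ be the indicators of jumps at steps 1 and 3. Put $\alpha=\min\{p_0,p_1\}$ and $\beta=\min\{p_2,p_3\}$ pointwise. The joint distribution of $(W_1,e)$ and $(W_2,e')$ has margins $(\alpha,p_1-\alpha)$ and $(\beta,p_2-\beta)$. It is supported on the edges from $(v,e)$ to $(v',e')$ with

$$v\le v'\quad\text{and}\quad e+1\{v\ne v'\}+e'\le2.$$

Conversely, every distribution on these edges with these margins extends to a member of $\Pi(p)$: draw $W_0$ given $(W_1,e)$, and $W_3$ given $(W_2,e')$, as under $\pi$.

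Each edge determines $J$. Hence $\mu_p(E)$ is the least mass of a fixed set of edges, subject to the margins, and the same holds for $p'$. Lemma 3 applies with $b=2N$ and $\Delta\le2\|p-p'\|$. It changes the mass of any set of edges by at most $b\Delta/2\le2N\|p-p'\|$. This proves (5).

Finally, let $\hat p$ be the empirical table, and let $\tilde p$ be a nearest compatible table. Then $\|\tilde p-p\|\le2\|\hat p-p\|$, and the Cauchy–Schwarz inequality gives $\mathbb E\|\hat p-p\|\le L\sqrt{N/M}$. By (5), $\theta(\tilde p)$ has the stated error. Q.E.D.

### 4.2 EXPONENTIAL SAMPLE SIZE

Outside the range of Theorem 3, the movements at two different steps compete for each subject's limited number of jumps. This resembles two-commodity flow, which can simulate general linear programs (Itai, 1978). The following constructions use this competition to double a forced mass at each stage, within the order of only two proxies.

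**THEOREM 4**
Let $k\ge3$, $L>\max\{k,4\}$ and $m\ge1$, with two $n$-level proxies and $n\ge4m+k+5$. There are compatible tables $p^A$ and $p^B$ such that

(i) they differ at only one exposure level, where their total variation distance is at most $2^{-m-1}$;

(ii) one of the tightest bounds differs between them by more than $1/9$.

For $k=3$, it suffices that $n\ge3m+9$. The distance in (i) is then $1/(9\cdot2^m-7)$, and $\overline f_{4,0}(p^A)>1/9$ while $\overline f_{4,0}(p^B)=0$. □

**PROOF OF THEOREM 4**
Write $e_i=2^{i-1}$ and $D=\sum_{i=1}^me_i=2^m-1$. We measure mass in numbers of subjects and place the values of the proxies in $\mathbb Z^2$. By Lemma 1, a population may be specified by admissible profiles, and unused grid points do not affect the bounds. Relations between events are understood up to null sets.

*Step 1: populations for $k=3$ and $L=5$.* Define the points with index $i$ by adding $(3i,-3i)$ to

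$$r=(0,0),\quad l=(1,-2),\quad u=(2,-1),\quad a=(0,-1),\quad b=(1,0),\quad c=(3,-1).$$

We use the *core points* $r_i,l_i,u_i$ for $1\le i\le m+1$, the points $a_i,b_i$ for $1\le i\le m$, and $c_i$ for $0\le i\le m$. The index $m+1$ is also written as $*$. Add $\bot<h$ below all these points and $h'<\top$ above them. Each coordinate then takes at most $3m+9$ values. The coordinates show that, among the core points,

- those above $a_i$ are $r_i$ and $u_i$;
- those below $b_i$ are $r_i$ and $l_i$;
- those below $c_i$ are $l_i$, $u_i$ and $r_{i+1}$, or only $r_1$ when $i=0$.

For $i=1,\ldots,m$, each population has $e_i$ subjects with each profile listed for it in Table 2.

**Table 2. Profiles for $k=3$**

| Population A | Population B |
|---|---|
| $(\bot,a_i,r_i,r_i,r_i)$ | $(\bot,a_i,u_i,u_i,u_i)$ |
| $(r_i,r_i,b_i,b_i,\top)$ | $(l_i,l_i,b_i,b_i,\top)$ |
| $(u_i,u_i,u_i,c_i,\top)$ | $(u_i,u_i,h',h',\top)$ |
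| $(l_i,l_i,l_i,c_i,\top)$ | $(\bot,h,l_i,l_i,l_i)$ |
| $(\bot,h,h,u_i,u_i)$ | $(l_*,l_*,u_*,u_*,u_*)$ |
| $(\bot,h,h,l_i,l_i)$ | $(r_i,r_i,r_i,c_{i-1},\top)$ |
| $(\bot,h,u_*,u_*,u_*)$ | $(\bot,h,h,r_i,r_i)$ |
| $(l_*,l_*,h',h',\top)$ | |

In addition, A has $2^m$ subjects with the constant profile $r_*$ and one subject with $(\bot,h,h,h,\top)$. In B, the last two profiles are also used for $i=m+1$, with $e_{m+1}$ subjects each. All these profiles are admissible, and both populations have $Z=9D+2=9\cdot2^m-7$ subjects.

Table 3 gives the counts of B. The counts of A are the same, except that at $x=3$ one subject is at $h$ instead of $c_0$.

**Table 3. Counts of population B**

| Point | $x=0$ | $x=1$ | $x=2$ | $x=3$ | $x=4$ |
|---|---|---|---|---|---|
| $r_i\ (i\le m+1)$; $l_i,u_i\ (i\le m)$ | $e_i$ | $e_i$ | $e_i$ | $e_i$ | $e_i$ |
| $l_*$ | $D$ | $D$ | 0 | 0 | 0 |
| $u_*$ | 0 | 0 | $D$ | $D$ | $D$ |
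| $a_i$ | 0 | $e_i$ | 0 | 0 | 0 |
| $b_i$ | 0 | 0 | $e_i$ | $e_i$ | 0 |
| $c_i$ | 0 | 0 | 0 | $e_{i+1}$ | 0 |
| $h$ | 0 | $3D+1$ | $2D+1$ | 0 | 0 |
| $h'$ | 0 | 0 | $D$ | $D$ | 0 |
| $\bot$ | $4D+1$ | 0 | 0 | 0 | 0 |
| $\top$ | 0 | 0 | 0 | 0 | $4D+1$ |

By (2), $\overline f_{4,0}$ is the largest possible probability of a constant profile. Thus $\overline f_{4,0}(p^A)\ge2^m/Z>1/9$.

*Step 2: the cascade for $k=3$.* Take any $\pi\in\Pi(p^B)$. The points $a_i,b_i,c_i$ have no mass at $x=0$ or $x=4$. A profile through one of them therefore takes exactly three values, namely $W_0$, that point and $W_4$. Table 3 and the order relations above give

$$W_1=a_i\ \Rightarrow\ W_2=W_3=W_4\in\{r_i,u_i\},\tag{6}$$

$$W_2=b_i\ \Rightarrow\ W_0=W_1\in\{r_i,l_i\},\tag{7}$$

$$W_3=c_i\ \Rightarrow\ W_0=W_1=W_2\in\{l_i,u_i,r_{i+1}\},\tag{8}$$

where only $r_1$ is possible in (8) when $i=0$. We prove by induction that

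$$\{W_1=r_i\}=\{W_2=r_i\}=\{W_3=c_{i-1}\}\qquad(1\le i\le m+1).\tag{9}$$

The three events all have mass $e_i$, so it suffices to show that the last is contained in the other two. For $i=1$, this is (8).

Suppose that (9) holds for some $i\le m$. Then no profile enters or leaves $r_i$ at step 2. By (6), (7) and equality of masses,

$$\{W_1=a_i\}=\{W_2=u_i\},\qquad\{W_2=b_i\}=\{W_1=l_i\}.\tag{10}$$

Hence no profile has $W_1=W_2\in\{l_i,u_i\}$. Only $r_{i+1}$ remains in (8), which proves (9) for $i+1$.

A constant profile must be located at a point in the first row of Table 3, and (9) and (10) exclude all of these. Thus $\overline f_{4,0}(p^B)=0$.

*Step 3: populations for $k=4$ and $L=5$.* Now define the points with index $i$ by adding $(4i,-4i)$ to

$$a^j=(j,-j-1)\ \ (j=0,1,2),\quad a^3=(0,-3),\quad b^j=(j,-j)\ \ (j=0,1,2,3),\quad c=(4,-1).$$

We use $1\le i\le m$, together with $c_0$, a least point $\bot$ and a greatest point $\top$. Each coordinate takes at most $4m+5$ values.

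The $b$-points are pairwise incomparable. Those above $a_i^j$ are $b_i^j$ and $b_i^{j+1}$ for $j\le2$, and $b_i^0,\ldots,b_i^3$ for $j=3$. The only $c$-point above $b_i^0$ is $c_{i-1}$, and the only one above $b_i^j$ is $c_i$ for $j\ge1$.

For $i=1,\ldots,m$, each population has $e_i$ subjects with each profile listed for it in Table 4. There is one exception: in A, the entry $\top$ is replaced by $c_m$ when $i=m$.

**Table 4. Profiles for $k=4$**

| Population A | Population B |
|---|---|
| $(\bot,a_i^0,b_i^0,c_{i-1},c_{i-1})$ | $(\bot,a_i^0,b_i^1,c_i,c_i)$ |
| $(a_i^1,a_i^1,b_i^1,c_i,\top)$ | $(a_i^1,a_i^1,b_i^2,b_i^2,b_i^2)$ |
| $(\bot,a_i^2,b_i^2,b_i^2,b_i^2)$ | $(\bot,a_i^2,b_i^3,c_i,c_i)$ |
| $(a_i^3,a_i^3,b_i^3,c_i,\top)$ | $(a_i^3,a_i^3,b_i^0,c_{i-1},\top)$ |

All these profiles are admissible, and both populations have $4D$ subjects. Since $e_{i+1}=2e_i$, their counts agree for $x\le3$. At $x=4$, population B has $e_i$ subjects at $b_i^2$ and $2e_i$ at $c_i$ for $1\le i\le m$, and $D$ at $\top$. The counts of A are the same, except that one subject is at $c_0$ instead of $\top$.

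By (1), $\underline f_{3,3}$ is the least possible probability of $J=\{1,2,3\}$. In A, only the first row has this jump set. Thus $\underline f_{3,3}(p^A)\le1/4$.

*Step 4: the cascade for $k=4$.* Take any $\pi\in\Pi(p^B)$. We prove by induction that every profile with $W_2=b_i^0$ jumps at step 4. For $i=1$, such a profile has $W_3=c_0$, which has no mass at $x=4$.

Suppose that the claim holds for $i$. A profile through $b_i^0$ then jumps at steps 2, 3 and 4, so it does not jump at step 1. It cannot pass through $a_i^0$, which has no mass at $x=0$. Equality of masses now gives, in turn,

$$\{W_1=a_i^0\}=\{W_2=b_i^1\},\quad\{W_1=a_i^1\}=\{W_2=b_i^2\},\quad\{W_1=a_i^2\}=\{W_2=b_i^3\}.$$

The profiles through $a_i^0$ or $a_i^2$ therefore jump at steps 1, 2 and 3, and have $W_3=W_4=c_i$. Their total mass $2e_i$ exhausts the mass of $c_i$ at $x=4$. If $i<m$, a profile through $b_{i+1}^0$ also has $W_3=c_i$, so it must jump at step 4. This completes the induction.

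Summing over $i$, a mass of at least $2D$ has $J=\{1,2,3\}$. Thus $\underline f_{3,3}(p^B)\ge1/2$.

*Step 5: the remaining $k$ and $L$.* Add a new lowest exposure level, at which every subject is at a new least point. Every profile gains exactly one jump. By Lemma 1, this turns an example for $(k,L,n)$ into one for $(k+1,L+1,n+1)$, with $(x,y)$ replaced by $(x+1,y+1)$. Repeating the last distribution increases $L$ alone, as in the proof of Theorem 2.

The second operation extends the first construction to $k=3$ and all $L\ge5$. The two operations extend the second construction to all $k\ge4$ and $L\ge k+1$, with $4m+k+1$ levels per proxy. Both constructions fit when $n\ge4m+k+5$, and both have at least $2^{m+1}$ subjects, which gives (i). Q.E.D.

Theorems 3 and 4 together give the threshold for estimation.

**COROLLARY 1**
For two $n$-level proxies, let $M^*$ be the least $M$ for which every tightest bound has an estimator with mean absolute error at most $1/40$ at all compatible tables. If $k=2$ or $L\le\max\{k,4\}$, then $M^*=O(L^2n^6)$. Otherwise, for $n\ge k+9$,

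$$M^*>2^{\lfloor(n-k-5)/4\rfloor}.$$

□

**PROOF OF COROLLARY 1**
The first statement is Theorem 3 with $N=n^2$. For the second, we use Le Cam's two-point argument with $m=\lfloor(n-k-5)/4\rfloor$. If $M\le2^m$, the samples under $p^A$ and $p^B$ can be coupled to agree with probability at least $1-M2^{-m-1}\ge1/2$. When they agree, the two errors of any estimator sum to more than $1/9$. Hence one of its two mean absolute errors exceeds $1/36$. Q.E.D.

Empty cells are not essential to Theorem 4. The bounds are continuous on the compatible tables. We may therefore mix both populations with a sufficiently small uniform distribution of constant profiles, making every cell positive while retaining (i) and (ii).

## 5 EXAMPLE

First, consider Table 1 of Kuroki and Cai (2012), with the orders $t_0<t_1$ and $s_1<s_0$, under which it is compatible. Conditioning on the exposure gives Table 5.

**Table 5. Conditional probabilities of the proxies**

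| | $(s_1,t_0)$ | $(s_1,t_1)$ | $(s_0,t_0)$ | $(s_0,t_1)$ |
|---|---|---|---|---|
| $x=0$ | 0.354 | 0.156 | 0.266 | 0.224 |
| $x=1$ | 0.144 | 0.216 | 0.176 | 0.464 |

Here $\delta_1=0.3$, so Theorem 1 gives $f(1|\text{set}(X=1))\ge0.3$ and $f(1|\text{set}(X=0))\le0.7$. The lower bound 0.338 reported in that paper results from using joint instead of conditional probabilities. The proxy $T$ alone also gives $\delta_1=0.68-0.38=0.3$. Thus, contrary to a remark in that paper, a single monotone proxy can be informative.

Second, consider a trial with five doses, an unobserved outcome with the categories poor, fair and good, and two proxies scored from 0 to 100. Theorem 4 applies with $m=30$, and gives tables that differ in one record out of $9{,}663{,}676{,}409$ at one dose.

Under $p^B$, the probability of a poor outcome at the highest dose is identified and equals zero. Under $p^A$, it can exceed $1/9$. Take any 95% upper confidence limit for this probability that is valid throughout the model. Even with $10^8$ subjects per dose, the two sampling distributions are within total variation distance 0.011. Under $p^B$, the limit therefore exceeds $1/9$ with probability at least 0.93.

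## 6 DISCUSSION

This paper located two thresholds for the monotone model with two arbitrarily confounded proxies. A dichotomous outcome permits short formulas and polynomial sample size for any number of exposure levels. For $k\ge3$, short formulas end after three exposure levels, and polynomial sample size ends after $\max\{k,4\}$ levels. An analyst who uses only $\max\{k,4\}$ of the levels obtains valid, possibly wider, bounds at those levels, to which Theorem 3 applies.

Theorem 2 concerns formulas. It does not restrict numerical algorithms, since the LP in Lemma 1 has polynomial size for fixed $L$. Corollary 1 is a worst-case statement, obtained from tables on or near the boundary of the model, and a particular table may be much easier. We have not determined the exact growth rates in Table 1, or the thresholds for a single ordinal proxy.
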